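# The price of timing information: second-order data-rate theorems for event-triggered control with bounded delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the least transmission rate that stabilizes a linear plant approaches its limit as the tolerated amplitude $K$ of the state grows. The plant is controllable and all of its $n$ modes are unstable. The channel is a first-in first-out queue with unknown, bounded delay, the sensor and controller share a clock, and the packet format is rich enough to carry the entropy of the plant. Over all causal event-triggering policies, the least rate is $R_0+(\Gamma+o(1))/(n\ln K)^2$, with explicit constants $R_0$ and $\Gamma>0$. The same law holds for bounded disturbances in the worst case and for white noise in mean square. Operating within $\epsilon$ of $R_0$ therefore costs an amplitude exponential in $\epsilon^{-1/2}$. Time triggering with sufficiently long packets approaches its own limit, the entropy rate, at polynomial cost. Without disturbances, exponential stabilization requires an excess over $R_0t$ bits of order $t^{1/3}$ at arbitrarily large times $t$, and we find the sharp constant.

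## I. Introduction

When a feedback loop is closed over a digital link, the link must keep up with the uncertainty that the plant generates. Data-rate theorems make this precise: the rate must be at least the *entropy rate* $h$ of the plant [1], [2]. A designer also needs to know how large the state becomes near this limit, which is the subject of rate–cost theory [2], [3].

Event triggering changes the limit, because the decision to transmit is itself informative. Without delay, any positive rate suffices [4]. Pearson, Hespanha and Liberzon [5] found the exact stabilization condition for a synchronous channel on which silence is free. Khojasteh, Tallapragada, Cortés and Franceschetti [6], [7] showed how an unknown delay erodes timing information, and compared a threshold strategy with time-triggered designs. The effect of disturbances is posed as an open problem in [6].

Later work gives necessary and sufficient rates for scalar plants with disturbances [8]. These do not match, and they concern a prescribed triggering rule. Exact rate–distortion trade-offs are known for scalar processes when the channel preserves timing [9]. For random delays, stabilization has been related to timing capacity [10], and second-order coding theorems exist for the transmission of a single message [11]. To our knowledge, the behavior of the state near the least rate has not been determined when the delay is unknown and the policy is arbitrary.

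We settle this question for controllable plants with $n$ modes, all unstable. The channel is a queue with service times at most $\gamma$, and the clocks are synchronized. Packets come from a finite set or are arbitrary binary strings. Whenever stabilization is possible, the least rate that keeps the state within amplitude $K$ is
$$
R_{\rm ET}(K)=R_0+\frac{\pi^2\beta V}{2\gamma}\,\frac{1+o(1)}{(n\ln K)^2},\qquad K\to\infty
$$
(Theorem 2). The constants $R_0,\beta,V$ are defined in Section II. The formula holds both for bounded disturbances and for white noise. Its first term depends on the plant only through the entropy rate, while its second term also counts the unstable modes.

For time triggering with packets of more than $\gamma h$ bits, the excess over $h$ instead decays as a power of $K$ (Theorem 1). In the disturbance-free setting of [6], the optimal excess number of bits grows as $t^{1/3}$, in the sense of the upper limit, with an explicit constant (Theorem 3).

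Several ideas come from earlier work. Holding packets until a periodic deadline is the jamming strategy of Giles and Hajek [12]. The value $R_0$ is what this strategy gives when combined with the count in [5]; our contribution is the second-order theory. The correction in Theorem 2 has the form discovered by Brunet and Derrida for fronts with a cutoff [13] and proved for branching particle systems in [14]. The constant in Theorem 3 has the form of Jaffuel's critical barrier [15]. From that literature we borrow the use of confined random walks [16], although we prove the estimates we need. Inverse-square penalties for finite buffers also occur in line coding and power control [17], [18].

*Notation.* We write $\mathcal B(\rho)$ for the closed Euclidean ball of radius $\rho$ about the origin. Cubes are closed and axis-parallel. Shannon entropy $H$ and differential entropy $H_d$ are in nats. We abbreviate $Y^k=(Y_1,\dots,Y_k)$. The positive constants $C,c$ may change from line to line and depend only on the plant, the channel and the bound on the initial state.

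## II. Problem formulation

### System model

The plant is
$$
\dot x=Ax+Bu+w,\qquad x(0)\in\mathcal B(L)\subset\mathbb R^n, \tag{1}
$$
where $L>0$ is known and $(A,B)$ is controllable. As in [6], every eigenvalue of $A$ has positive real part. The entropy rate is $h=\operatorname{tr}(A)/\ln2$. We consider two disturbance models.

- In the *bounded model*, $w$ is any measurable function with $\|w(t)\|\le1$.
- In the *white-noise model*, $w\,dt$ is the increment of a standard Brownian motion in $\mathbb R^n$.

### Triggering times and communication delay

A packet is an element of a set $\mathcal P$ of nonempty binary strings. Either $\mathcal P$ is finite and nonempty, or it contains all nonempty strings. The $k$th packet is sent at time $t_s^k$ and received at time $t_c^k$, where $t_c^0=0$ and
$$
0<t_c^k-\max\{t_s^k,t_c^{k-1}\}\le\gamma. \tag{2}
$$
Thus packets queue, and each is served within time $\gamma$. This is the first scenario of [6], with positive delays. A sensor that waits for each delivery, as in the second scenario, is a special case. Subject to (2), delays may be chosen by any rule that depends on the transmissions made so far.

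### Time-triggered and event-triggered control

The sensor and controller share a clock. The sensor chooses when and what to transmit from the past of the state and the past reception times. It sends finitely many packets in finite time. The controller chooses $u$ from the packets received and their reception times.

Any such pair of measurable causal rules is an *event-triggering policy*, or simply a policy. A policy is *time-triggered* if its transmission times and packet lengths are fixed in advance.

### Information transmission rate

Let $b_s(t)$ be the number of bits sent by time $t$. In the bounded model, a policy has *amplitude* $K$ if $\|x(t)\|\le K$ for all times, initial states, disturbances and delays. Its *rate* is
$$
\limsup_{t\to\infty}\ \frac1t\,\sup b_s(t),
$$
where the supremum is over initial states, disturbances and delays.

In the white-noise model we require $\mathbb E\|x(t)\|^2\le K^2$, and we replace $b_s(t)$ by $\mathbb E\,b_s(t)$. Initial states and delay rules are still taken in the worst case.

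We denote by $R_{\rm ET}(K)$ the infimum of the rates of policies with amplitude $K$. The infimum over time-triggered policies is $R_{\rm TT}(K)$.

### Reference distribution

Let $\mathcal Y$ consist of $\mathcal P$ and the empty string, which represents silence. We call its elements *letters* and write $|y|$ for the length of $y$ in bits. Set $a=\gamma\operatorname{tr}(A)$. If
$$
a<\ln|\mathcal Y|, \tag{3}
$$
there is a unique $\beta>0$ for which the distribution $p(y)\propto e^{-\beta|y|}$ on $\mathcal Y$ has entropy $a$. Indeed, this entropy decreases strictly from $\ln|\mathcal Y|$ to zero as $\beta$ ranges over $(0,\infty)$, or over $(\ln2,\infty)$ when $\mathcal P$ is infinite. Define
$$
r=\mathbb E_p|y|,\qquad V=\operatorname{Var}_p|y|>0,\qquad R_0=r/\gamma. \tag{4}
$$

For example, if all strings are allowed, then (3) holds for every $\gamma$, and
$$
a=r\ln2+(1+r)\ln(1+r)-r\ln r,\qquad \beta=\ln(2+2/r),\qquad V=r(1+r).
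$$
In this case, and also when $\mathcal P=\{0,1\}^g$, the entropy $a$ equals $r\ln2$ plus the entropy of the length. Hence $R_0<h$.

For a *word* $\mathbf y=(y_1,\dots,y_k)$, put
$$
\xi(y)=\beta(|y|-r),\qquad S(\mathbf y)=\sum_{i=1}^k\xi(y_i).
$$
Thus $S$ measures the bits spent in excess of $r$ per letter. Since $-\ln p(y)=a+\xi(y)$, the product distribution satisfies
$$
p(\mathbf y)=e^{-ak-S(\mathbf y)}. \tag{5}
$$
Under $p$, the variable $\xi$ has mean zero, variance $\beta^2V$ and exponentially decaying tails, and $\xi\ge-\beta r$. Finally, let
$$
\kappa(\Lambda)=\frac{\pi^2\beta^2V}{2\Lambda^2}. \tag{6}
$$

## III. Necessary conditions on the received information

All our necessary conditions use the *grid delays*: packet $k$ is delivered at the first multiple of $\gamma$ strictly after $\max\{t_s^k,t_c^{k-1}\}$. This rule satisfies (2). Let $Y_k\in\mathcal Y$ be the letter delivered at time $k\gamma$. Then $Y^k$ is determined by events before $k\gamma$, and it determines the input on $[0,(k+1)\gamma)$. Moreover,
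$$
\sum_{i\le k}|Y_i|\le b_s(k\gamma).
$$

In this section $x(0)=0$. In the bounded model we let $w$ be constant on each interval $[k\gamma,(k+1)\gamma)$, with independent values uniform on $\mathcal B(1)$. Put $F=e^{A\gamma}$, so that $\det F=e^a$. In either model, $x_k=x(k\gamma)$ satisfies
$$
x_{k+1}=Fx_k+w_{k+1}+U_k(Y^k) \tag{7}
$$
for some functions $U_k$. The $w_k$ are independent and identically distributed, with bounded density and finite variance. Also, $(x_k,Y^k)$ is independent of $w_{k+1},w_{k+2},\dots$.

Fix a policy of amplitude $K\ge1$, so that $\mathbb E\|x_k\|^2\le K^2$. Assume that its rate is finite or that $\mathcal P$ is finite. Then every $H(Y^k)$ is finite. The first lemma is the entropy-power argument of [2].

**Lemma 1.** *Under these assumptions, $\liminf_k H(Y^k)/k\ge a+cK^{-2}$.*

*Proof.* Let $E_k=H_d(x_k\mid Y^k)$. The second-moment bound gives $e^{2E_k/n}\le CK^2$. By (7) and the conditional entropy-power inequality,
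$$
H_d(x_{k+1}\mid Y^k)\ge\frac n2\ln\left(e^{2(E_k+a)/n}+e^{2H_d(w_1)/n}\right)\ge E_k+a+cK^{-2}.
$$
Hence $E_{k+1}\ge E_k+a+cK^{-2}-H(Y_{k+1}\mid Y^k)$. Sum over $k$, using that $E_1\ge H_d(w_1)-H(Y_1)$ and that $E_k$ is bounded above. ∎

The second lemma says that the sensor can rarely underspend by much more than $n\ln K$, measured by $S$, on any interval.

**Lemma 2.** *Assume also (3). For $0\le j<k$ and $K',\Lambda>0$,*
$$
\mathbb P\big(S(Y_{j+1},\dots,Y_k)\le-\Lambda,\ \|x_k\|\le K'\big)\le C\,(K')^ne^{-\Lambda}.
$$

*Proof.* By (5), at most $e^{a(k-j)-\Lambda}$ words $\mathbf y$ with $k-j$ letters satisfy $S(\mathbf y)\le-\Lambda$. For such a word, let $x_k(\mathbf y)$ be the solution of (7) with $(Y_{j+1},\dots,Y_k)$ replaced by $\mathbf y$. It is the sum of $F^{k-j-1}w_{j+1}$ and a vector independent of $w_{j+1}$. Its density is therefore at most $Ce^{-a(k-j)}$, and
$$
\mathbb P(\|x_k(\mathbf y)\|\le K')\le C(K')^ne^{-a(k-j)}.
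$$
A union bound over $\mathbf y$ finishes the proof. ∎

## IV. Necessary and sufficient conditions on the transmission rate for time triggering

We first develop two tools that are used for both kinds of triggering. One covers the image of a cube by small cubes of prescribed sizes, with little waste. Related covering results appear in [19].

**Lemma 3.** *Let $G$ be invertible, let $Q$ be a cube of side $d$, and let $0<\epsilon\le1$. Consider finitely many cubes with at most $J$ distinct sides and total volume at least $(1+\epsilon)|\det G|d^n$. Put $\delta=\epsilon/(12nJ)$. If each side is at most $\delta d/(\sqrt n\|G^{-1}\|)$, then translates of these cubes cover $G(Q+\mathcal B(\delta d))$.*

*Proof.* Let $f_i|\det G|d^n$ be the total volume of the cubes of the $i$th size, and set
$$
t_i=\max\{0,\ f_i(1+4\delta)^{1-n}-2\delta\}.
$$
Then $\sum_it_i\ge(1+\epsilon)(1-4n\delta)-2J\delta\ge1+2\delta$. The set $Q+\mathcal B(\delta d)$ lies in a cube of side $(1+2\delta)d$. Cut this cube into parallel slabs $P_i$ of thickness at most $t_id$, using only indices with $t_i>0$.

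Tile $\mathbb R^n$ by cubes of the $i$th size. The tiles that meet $GP_i$ lie in $G(P_i+\mathcal B(\delta d))$. The volume of this set is at most
$$
|\det G|d^n(t_i+2\delta)(1+4\delta)^{n-1}=f_i|\det G|d^n.
$$
Thus enough cubes of the $i$th size are available. ∎

The other tool converts a code into a policy. A *$(\tau,\ell)$ block code with error $\Theta\ge1$* acts on sequences
$$
\chi_{j+1}=e^{A\tau}\chi_j+e_j,\qquad \|\chi_0\|\le1,\quad\|e_j\|\le1.
$$
It chooses a word $\mathbf y_j\in\mathcal Y^\ell$ from $\chi_0,\dots,\chi_j$. It chooses a point $\hat\chi_j$ from $\mathbf y_0,\dots,\mathbf y_{j-1}$, and guarantees $\|\chi_j-\hat\chi_j\|\le\Theta$.

**Lemma 4.** *Let $N\ge1$ be an integer, and suppose that $\tau\ge2\gamma$ and $N\tau\ge\gamma(N\ell+2)$. In either disturbance model, a $(\tau,\ell)$ block code with error $\Theta$ yields a policy of amplitude at most $e^{C\tau}N^2\Theta$. In each period $N\tau$, this policy sends $N$ words of the code and at most two further packets of a fixed length. If $\{0,1\}^g\subseteq\mathcal P$ and the code uses only these letters, the policy can be taken time-triggered.*

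*Proof.* *Schedule.* Divide time into frames of duration $N\tau$. A slot is an interval of duration $\gamma$, at whose start one letter is sent. Reserve the first two slots of each frame. The $j$th word of the frame, $0\le j<N$, occupies $\ell$ consecutive slots starting at offset $\max\{j\tau,\gamma(2+j\ell)\}$.

These slots are disjoint and fit in the frame. By (2), the controller knows each letter, including silence, at the end of its slot. In particular, it knows $\mathbf y_j$ by time $(j+2)\tau$.

*Control.* Let $x^\circ(t)=x(t)-\int_0^te^{A(t-s)}Bu(s)\,ds$. We construct an estimate $\hat x^\circ$ that depends on the letters but not on the delays. Choose $\Phi$ with $A-B\Phi$ Hurwitz, and apply
$$
u(t)=-\Phi\Big(\hat x^\circ(t)+\int_0^te^{A(t-s)}Bu(s)\,ds\Big).
$$
The sensor can compute $u$, and hence $x^\circ$. With $z=x^\circ-\hat x^\circ$, we have $\dot x=(A-B\Phi)x+B\Phi z+w$. It therefore suffices to bound $z$, uniformly or in root mean square.

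Write $x^\circ((j+1)\tau)=e^{A\tau}x^\circ(j\tau)+\tilde w_j$. Let $W=e^{C_0\tau}N^2$, with $C_0$ a large constant.

*Bounded model.* Apply the code to $\chi_j=x^\circ(j\tau)/W$. Set $\hat x^\circ=0$ on $[0,\tau)$ and
$$
\hat x^\circ(t)=We^{A(t-(j-1)\tau)}\hat\chi_{j-1},\qquad j\tau\le t<(j+1)\tau,\quad j\ge1. \tag{8}
$$
Then $\|z(t)\|\le e^{C\tau}W\Theta$.

*White-noise model.* Let $\zeta_j\in\mathbb Z^n$ be nearest to $\sqrt n\,\tilde w_j/W$. Apply the code with $\chi_0=x(0)/W$ and $e_j=\tilde w_j/W-\zeta_j/\sqrt n$. The vectors $\zeta_j$ are conveyed exactly through the reserved slots, as follows.

Let $X_i$ be the sum of the absolute values of the $nN$ integers generated in frame $i$. If $X_i=0$, the message of that frame is a single zero. Otherwise it is a one, followed by the sign and unary expansion of each integer. This prefix code has length at most $1+3nNX_i$.

Each message joins a first-in first-out buffer at the end of its frame. Each reserved slot carries one binary symbol from the buffer, or a zero if the buffer is empty. The two symbols are represented by two fixed letters, both of length $g$ in the time-triggered case. During frame $k$, the controller adds to (8) the contributions to $x^\circ(t)$ of all messages completed in earlier frames.

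Let $i\le k$ be the oldest frame whose message is not included. Let $j\le i$ be the largest index such that all messages preceding $j$ were completed by the end of frame $j$. Every reserved slot of frames $j+1,\dots,k-1$ then served messages $j,\dots,i$. With $T_j=X_j+\dots+X_k$, this gives
$$
2(k-1-j)\le k-j+1+3nNT_j.
$$

The omitted contributions come from frames $j,\dots,k$. Their sum has norm at most $WT_je^{\|A\|N\tau(k-j+1)}$. It vanishes if $T_j=0$, and otherwise $k-j+1\le7nNT_j$. Its squared norm is therefore at most
$$
W^2\sum_{j'=0}^ke^{-(k-j'+1)}e^{bT_{j'}},\qquad b=CN^2\tau. \tag{9}
$$

The integer nearest to a real number $t$ has absolute value at most $4t^2$. Hence the $\ell^1$ norm of each $\zeta_j$ is at most $4n\|\tilde w_j\|^2/W^2$. The $\tilde w_j$ are independent centered Gaussian vectors whose covariance has norm at most $e^{C\tau}$. For $C_0$ large,
$$
\mathbb E\,e^{bX_i}\le\big(1-8nb\,e^{C\tau}/W^2\big)^{-nN/2}\le2.
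$$
The mean of (9) is thus at most $W^2\sum_{m\ge1}(2/e)^m\le3W^2$. The rest of $z$ consists of the propagated coding error and the noise over an interval shorter than $2\tau$. Its root mean square is at most $e^{C\tau}W\Theta$. ∎

**Theorem 1.** *In the setting of Section II, suppose that $\{0,1\}^g\subseteq\mathcal P$ for some $g>\gamma h$. In either disturbance model there is $\alpha>0$ such that, for all large $K$,*
$$
h+cK^{-2}\le R_{\rm TT}(K)\le h+CK^{-\alpha}.
$$

*Proof.* For a time-triggered policy with grid delays, $Y^k$ takes at most $2^{b_s(k\gamma)}$ values. Lemma 1 gives the lower bound.

For the upper bound, let $\epsilon$ be small and put $\ell=\lceil C_1\ln(1/\epsilon)\rceil$. Define $\tau$ by $2^{g\ell}=(1+\epsilon)e^{\tau\operatorname{tr}(A)}$. Since $g>\gamma h$, we have $\tau\ge\gamma(\ell+2)$. Put $\delta=\epsilon/(12n)$. For $C_1$ large, $\sqrt n\|e^{-A\tau}\|\le\delta$.

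By Lemma 3, if $Q$ has side $1/\delta$, then $e^{A\tau}(Q+\mathcal B(1))$ is covered by $2^{g\ell}$ cubes of the same side. Start with $Q_0$ centered at the origin. Given $\chi_j\in Q_j+\mathcal B(1)$, send the index of a covering cube $Q_{j+1}$ that contains $e^{A\tau}\chi_j$. Then $\chi_{j+1}\in Q_{j+1}+\mathcal B(1)$, so the centers define a block code with error $C/\epsilon$.

Lemma 4 with $N=\lceil1/\epsilon\rceil$ gives amplitude at most $\epsilon^{-C}$ and rate at most $h+C\epsilon$. ∎

**Remark 1.** The time-triggered rates in [6] grow with the delay because the period is held fixed. Here the schedule is optimized, so that both kinds of triggering are compared at their best. •

## V. Necessary and sufficient conditions on the transmission rate for event triggering

**Theorem 2.** *In the setting of Section II, suppose that (3) holds. In either disturbance model, as $K\to\infty$,*
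$$
R_{\rm ET}(K)=R_0+\frac{\pi^2\beta V}{2\gamma}\,\frac{1+o(1)}{(n\ln K)^2}. \tag{10}
$$
*Equivalently, the infimum $K(R)$ of the amplitudes attainable at rate at most $R$ satisfies*
$$
\ln K(R)\sim\frac\pi n\sqrt{\frac{\beta V}{2\gamma(R-R_0)}}\qquad\text{as }R\downarrow R_0.
$$
*If (3) fails, no policy has finite amplitude.*

The last assertion follows from Lemma 1, since $H(Y^k)\le k\ln|\mathcal Y|$. We prove the two sides of (10) separately.

### A. Necessary transmission rate

A rate close to $R_0$ forces the letters to resemble independent draws from $p$, under which $S$ is a centered random walk. Lemma 2 prevents this walk from falling far below its past maximum. The next lemma measures the conflict between these requirements.

For a word with $N$ letters, let $S_k$ be the value of $S$ on its first $k$ letters, with $S_0=0$. Define
$$
M_k=\max_{0\le j\le k}S_j,\qquad Z_k=M_k-S_k,\qquad \nu=\#\{0\le k<N:Z_k>\Lambda\}.
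$$

**Lemma 5.** *For all large $\Lambda$ and every $N\ge1$,*
$$
\mathbb E_p\exp\big(\kappa'N-M_N/\sqrt\Lambda-\nu\big)\le\Lambda,\qquad\text{where }\kappa'=\kappa(\Lambda)\big(1-C/\sqrt\Lambda\big).
$$

*Proof.* Put $d=\sqrt\Lambda$, $\omega=\pi/(\Lambda+4d)$ and $\varphi(z)=\sin(\omega(z+2d))$. On $[-d,\Lambda+d]$ we have
$$
\varphi\ge\sin(\omega d)\ge1/d,\qquad(\ln\varphi)'\le\omega\cot(\omega d)\le1/d.
$$
Define
$$
f(z)=\begin{cases}\varphi(0)e^{z/d},&z<0,\\ \varphi(\min\{z,\Lambda+d\}),&z\ge0.\end{cases}
$$
Then $f\le\varphi$ on $[-d,\Lambda+d]$. If $\xi$ is the next increment of $S$, the definitions give
$$
e^{-M_{k+1}/d}f(Z_{k+1})=e^{-M_k/d}f(Z_k-\xi).
$$

For $0\le z\le\Lambda$, Taylor's formula and the tail bound on $\xi$ yield
$$
\begin{aligned}
\mathbb E_pf(z-\xi)&\le\mathbb E_p\varphi(z-\xi)+2\,p(|\xi|>d)\\
&\le(1-\beta^2V\omega^2/2)\varphi(z)+C\omega^3\le e^{-\kappa'}f(z).
\end{aligned}
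$$
The last step uses $\varphi(z)\ge1/d$. For $z>\Lambda$ we have $f(z-\xi)\le f(z)+\omega|\xi|$, so
$$
\mathbb E_pf(z-\xi)\le(1+C\omega d)f(z)\le e^{1-\kappa'}f(z).
$$
Iterating gives $\mathbb E_p[e^{\kappa'N-M_N/d-\nu}f(Z_N)]\le1$. Since $f(Z_N)\ge1/d$, the claim follows. ∎

*Proof of the lower bound in (10).* Take a policy of amplitude $K$ and finite rate, in the setting of Section III. Put
$$
\Lambda=n\ln K+\sqrt{\ln K},\qquad N=\lceil\Lambda^3\rceil,\qquad K'=K\Lambda^{3/2}.
$$
Split $Y_1,Y_2,\dots$ into consecutive words of $N$ letters, and let $\mathbf Y$ be any one of them. Markov's inequality and Lemma 2 show that, within this word,
$$
\mathbb P(Z_k>\Lambda)\le\Lambda^{-3}+CN(K')^ne^{-\Lambda}\le2\Lambda^{-3}
$$
for all $k\le N$, once $K$ is large. Thus $\mathbb E\nu\le C$. Since $Z_N\le\beta rN$, we also have $\mathbb EZ_N\le\Lambda+C$.

By (5), the relative entropy of the law of $\mathbf Y$ with respect to $p$ is $aN+\mathbb ES_N-H(\mathbf Y)$. For any integrable function $\phi$ of the word, Jensen's inequality bounds this below by $\mathbb E\phi-\ln\mathbb E_pe^\phi$. Taking for $\phi$ the exponent in Lemma 5 gives
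$$
aN+\mathbb ES_N-H(\mathbf Y)\ge\kappa'N-\frac{\mathbb ES_N+\mathbb EZ_N}{\sqrt\Lambda}-\mathbb E\nu-\ln\Lambda.
$$
Consequently,
$$
(1+\Lambda^{-1/2})\,\mathbb ES_N\ge H(\mathbf Y)-aN+\kappa'N-C\sqrt\Lambda. \tag{11}
$$

Sum (11) over the first $m$ words. Their entropies add up to at least $H(Y^{mN})$, which is at least $amN$ for large $m$ by Lemma 1. Their values of $S_N$ add up to at most $\beta(b_s(mN\gamma)-rmN)$. Since $\kappa'N$ is of order $\Lambda$ and $b_s$ is nondecreasing,
$$
\liminf_{t\to\infty}\frac{\mathbb E\,b_s(t)}t\ge R_0+\frac{\kappa(\Lambda)}{\beta\gamma}\big(1-C\Lambda^{-1/2}\big). \tag{12}
$$
The constant does not depend on the policy, and $\Lambda\sim n\ln K$. ∎

### B. Sufficient transmission rate

The sensor and controller keep an account $s\in(0,\Lambda)$ of the bits spent beyond a fixed allowance. They also keep a cube that locates the state. A short word lowers the account and leaves a larger cube, and a long word does the opposite. We choose the volumes so that the account can always remain in its interval.

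Fix $\eta\in(0,1)$, and for large $\Lambda$ put
$$
\ell=\lceil\sqrt\Lambda\rceil,\qquad\kappa=\kappa(\Lambda),\qquad\mu=(1+3\eta)\kappa,\qquad\omega=\pi/\Lambda.
$$
A word $\mathbf y\in\mathcal Y^\ell$ moves the account to
$$
s'=s+S(\mathbf y)-\mu\ell. \tag{13}
$$
The word is *typical* if $|S(\mathbf y)|\le\ell^{3/4}$. It is *admissible at $s$* if, in addition, $s'\in(0,\Lambda)$. There are finitely many typical words. For a constant $D\ge1$, define on $(0,\Lambda)$
$$
\psi(s)=\max\Big\{\frac{\sin\omega s}{\omega},\,D\Big\},\qquad\Psi_\Lambda(s)=e^{-s}\psi(s).
$$
We have $e^{-\Lambda}\le\Psi_\Lambda\le D$, and $\Psi_\Lambda(s)$ is nondecreasing in $\Lambda$.

**Lemma 6.** *There is $D$, depending on $\eta$ but not on $\Lambda$, such that for all large $\Lambda$ and all $s\in(0,\Lambda)$,*
$$
\sum_{\mathbf y\text{ admissible at }s}\Psi_\Lambda(s')\ge e^{a\ell+2\eta\kappa\ell}\,\Psi_\Lambda(s).
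$$

*Proof.* By (5) and (13), the claim is equivalent to
$$
\mathbb E_p[\psi(s');\ \mathbf y\text{ admissible}]\ge e^{-(1+\eta)\kappa\ell}\psi(s). \tag{14}
$$
Let $\varphi(s)=\omega^{-1}\sin\omega s$ on the whole line. Since $\mathbb E_pe^{\mathrm i\omega(\xi-\mu)}=\exp(-\kappa+O(\omega^3))$, we have
$$
\mathbb E_p\varphi(s')=e^{-\kappa\ell}\varphi(s)+O(\ell\omega^2),
$$
uniformly in $s$.

A typical word that is not admissible has $\varphi(s')\le0$. By Chernoff's bound, the atypical words have probability at most $2e^{-c\sqrt\ell}$, and $|\varphi|\le\Lambda$. Hence the left side of (14) is at least
$$
e^{-\kappa\ell}\varphi(s)-C_2\kappa\ell,
$$
with $C_2$ independent of $D$. Choose $D=\max\{1,2C_2/\eta\}$. As $\kappa\ell\to0$, this proves (14) whenever $\varphi(s)\ge D$.

If $\varphi(s)<D$, then $s$ is within $\pi D/2$ of an endpoint. By the central limit theorem, with probability at least $c$, the sum $S(\mathbf y)$ points away from that endpoint and has magnitude in $[\sqrt\ell,2\sqrt\ell]$. For large $\Lambda$, these words are admissible and satisfy $\psi(s')\ge\sqrt\ell/2$. The left side of (14) is then at least $c\sqrt\ell/2\ge D=\psi(s)$. ∎

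**Lemma 7.** *Let $\Lambda$ be large, $\gamma\ell\le\tau\le\gamma(\ell+2\Lambda^{-3})$, $\theta>0$ and $s\in(0,\Lambda)$. Let $Q$ be a cube of volume $\theta\Psi_\Lambda(s)$ and side $d$. Then $e^{A\tau}(Q+\mathcal B(\Lambda^{-3}d))$ is covered by cubes $Q_{\mathbf y}$, one for each word admissible at $s$, of volumes $\theta e^{-\eta\kappa\ell}\Psi_\Lambda(s')$.*

*Proof.* We check the hypotheses of Lemma 3 with $G=e^{A\tau}$ and $\epsilon=\Lambda^{-2}$. By Lemma 6, the total volume is at least $e^{a\ell+\eta\kappa\ell}d^n$. This exceeds $(1+\epsilon)(\det G)d^n$, because $\kappa\ell$ is of order $\Lambda^{-3/2}$.

Lengths are integers, so $S$ takes $J=O(\ell^{3/4})$ values on typical words. Thus $\delta\ge\Lambda^{-3}$. Finally, each cube has volume at most $\Lambda e^{\ell^{3/4}+1}d^n$, whereas $\|G^{-1}\|\le Ce^{-c\ell}$. The condition on the sides therefore holds for large $\Lambda$. ∎

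*Proof of the upper bound in (10).* Put $N=\lceil\Lambda^3\rceil$, $\tau=\gamma(\ell+2/N)$ and $\theta=\Lambda^{3n}e^\Lambda$. Every cube of volume $\theta\Psi_\Lambda(s)$ has side between $\Lambda^3$ and $\Lambda^3(De^\Lambda)^{1/n}$.

We construct a block code that maintains an account $s_j\in(0,\Lambda)$ and a cube $Q_j$ of volume $\theta\Psi_\Lambda(s_j)$, with $\chi_j\in Q_j+\mathcal B(1)$. Start with $s_0=\Lambda/2$ and $Q_0$ centered at the origin. By Lemma 7, some admissible word $\mathbf y_j$ satisfies $e^{A\tau}\chi_j\in Q_{\mathbf y_j}$. Send the first such word in a fixed ordering, and update the account by (13). Enlarge $Q_{\mathbf y_j}$ about its center to obtain $Q_{j+1}$. The invariant is preserved, and the centers of the cubes serve as $\hat\chi_j$.

Since $\tau=O(\sqrt\Lambda)$, Lemma 4 gives a policy of amplitude $\exp(\Lambda/n+O(\sqrt\Lambda))$. For large $K$, this is at most $K$ if we choose $\Lambda=n\ln K-(\ln K)^{2/3}$.

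Summing (13) shows that the first $m$ words always contain at most $m\ell(r+\mu/\beta)+\Lambda/\beta$ bits. Including the reserved slots, the rate is at most
$$
R_0+(1+3\eta)\frac{\kappa(\Lambda)}{\beta\gamma}+O(\Lambda^{-3}).
$$
Let $K\to\infty$ and then $\eta\to0$. This completes the proof of Theorem 2. ∎

**Remark 2.** The constructed policy uses no acknowledgments, never queues a packet in the channel, and meets its bit budget on every sample path. The lower bound allows acknowledgments and queueing, and charges only the expected number of bits. None of these freedoms changes either term of (10). The policy is a block code with state-dependent silences. We do not claim that a threshold rule attains (10). •

**Remark 3.** Consider a scalar plant with one-bit packets at the delay $\gamma=1/h$ singled out in [6]. Then $r\approx0.227$, $\beta\approx1.92$ and $V\approx0.176$. With rounded constants, the two terms of (10) give
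$$
R_{\rm ET}(K)/h\approx0.227+1.66/(\ln K)^2.
$$
Optimal event triggering thus remains well below the entropy rate at this delay for large $K$. However, the second term falls to one percent of the first only at $K\approx6\times10^{11}$. •

**Remark 4.** The vector design in [6] treats each coordinate separately, on its own channel. Take $A=\lambda I$, $B=I$, white noise, and $n$ identical channels, each satisfying (3) for one coordinate. Let $R_0$ and $\Gamma=\pi^2\beta V/(2\gamma)$ be the scalar constants. By (10) and (12), the best separate designs have total rate
$$
nR_0+(n\Gamma+o(1))/(\ln K)^2.
$$
For a joint design, our proofs apply unchanged to the alphabet $\mathcal Y^n$ with additive lengths. This leaves $\beta$ fixed and multiplies $r$ and $V$ by $n$, giving
$$
nR_0+(\Gamma/n+o(1))/(\ln K)^2.
$$
The limits agree. Near that limit, at equal rates, separate design raises the amplitude from $K$ to $K^{n+o(1)}$. •

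## VI. Exponential convergence without disturbances

We return to the objective of [6]. Let $w=0$ and $\sigma\ge0$. Call a policy *$\sigma$-stabilizing* if, for some finite $K$,
$$
\|x(t)\|\le Ke^{-\sigma t}
$$
for all $t$, all $x(0)\in\mathcal B(L)$ and all delays. Uncertainty can now be made arbitrarily small, so the interval for the account may widen with time.

**Theorem 3.** *In the setting of Section II with $w=0$, put $a=\gamma(\operatorname{tr}(A)+n\sigma)$. Suppose that (3) holds, define $\beta,V,R_0$ from this value of $a$, and let*
$$
\Xi=\frac32\left(\frac{3\pi^2V}{\beta\gamma}\right)^{1/3}.
$$

1. *For every $\sigma$-stabilizing policy and almost every $x(0)\in\mathcal B(L)$, the grid delays give*
$$
\limsup_{t\to\infty}\frac{b_s(t)-R_0t}{t^{1/3}}\ge\Xi.
$$
2. *For every $\epsilon>0$, there is a $\sigma$-stabilizing policy with $b_s(t)\le R_0t+(\Xi+\epsilon)t^{1/3}$ for all large $t$, uniformly in the initial state and the delays.*

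*Proof.* Multiplying $x$ and $u$ by $e^{\sigma t}$ replaces $A$ by $A+\sigma I$, so we may take $\sigma=0$. Put $\rho=(3\pi^2\beta^2V)^{1/3}$. Then $\kappa(\Lambda)=\rho^3/(6\Lambda^2)$ and $\Xi=3\rho/(2\beta\gamma^{1/3})$.

*Part 1.* Let $x(0)$ be uniform on $\mathcal B(L)$, and let $q$ be the law of the letters under grid delays. Initial states that produce the same $Y^k$ receive the same input up to time $k\gamma$. Comparing volumes gives $q(Y^k)\le(K/L)^ne^{-ak}$. Writing $S_k=S(Y^k)$, we obtain from (5)
$$
I_k:=\ln\frac{q(Y^k)}{p(Y^k)}\le S_k+C_3,\qquad C_3=n\ln(K/L). \tag{15}
$$
Under $q$, the process $e^{-I_k}$ is a nonnegative supermartingale. In particular, $\inf_kI_k>-\infty$ almost surely.

Fix $0<\alpha<3\rho/2$. We show that the event
$$
\Omega_\alpha=\{S_k\le\alpha k^{1/3}\text{ for all large }k\}
$$
has probability zero. Choose $\epsilon>0$ so that $\alpha'=\alpha(1+\epsilon)^{1/3}<3\rho/2$, and put $k_i=\lceil(1+\epsilon)^i\rceil$. Let $\mathcal E_i$ be the event that
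$$
I_{k_i}-i-C_3\le S_k\le\alpha k_{i+1}^{1/3}\qquad\text{for }k_i\le k\le k_{i+1}. \tag{16}
$$
Let $\pi_i$ be its conditional probability under $p$, given $Y^{k_i}$.

By the maximal inequality, the event $\inf_{k\ge k_i}I_k<I_{k_i}-i$ has $q$-probability at most $e^{-i}$. The same bound holds for
$$
\mathcal E_i\cap\{I_{k_{i+1}}-I_{k_i}\le-\ln\pi_i-i\}.
$$
Indeed, each continuation in this event has conditional $q$-probability at most $e^{-i}/\pi_i$ times its $p$-probability. By (15) and the Borel–Cantelli lemma, almost surely on $\Omega_\alpha$ and for all large $i$, the event $\mathcal E_i$ occurs and
$$
I_{k_{i+1}}\ge I_{k_i}-\ln\pi_i-i. \tag{17}
$$

Fix such a sample path and let $g_i=I_{k_i}/k_i^{1/3}$. All limit points of $g_i$ lie in $[0,\alpha]$. The interval in (16) has length
$$
\Lambda_i=(\alpha'-g_i+o(1))k_i^{1/3}.
$$
For a walk that starts and stays in this interval, the quantities in Lemma 5 satisfy $M_N\le\Lambda_i$ and $\nu=0$. Hence
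$$
-\ln\pi_i\ge(1-o(1))\kappa(\Lambda_i)(k_{i+1}-k_i)-\sqrt{\Lambda_i}-\ln\Lambda_i.
$$
Dividing (17) by $k_i^{1/3}$ yields
$$
(1+\epsilon)^{1/3}g_{i+1}\ge g_i+\frac{\epsilon\rho^3}{6(\alpha'-g_i)^2}-o(1).
$$

Pass to a subsequence on which $g_i$ tends to $\bar g=\limsup_ig_i$. Since $(1+\epsilon)^{1/3}-1\le\epsilon/3$, we obtain
$$
\frac{\rho^3}2\le\bar g(\alpha'-\bar g)^2\le\frac4{27}(\alpha')^3.
$$
This contradicts $\alpha'<3\rho/2$. Thus $\limsup_kS_k/k^{1/3}\ge3\rho/2$ almost surely. Part 1 follows from $S_k\le\beta(b_s(k\gamma)-rk)$.

*Part 2.* Fix $\eta\in(0,1)$ and a large constant $k_*$. Starting from $k_0=0$, define
$$
\Lambda_j=\rho(k_j+k_*)^{1/3},\qquad\ell_j=\lceil\sqrt{\Lambda_j}\rceil,\qquad k_{j+1}=k_j+\ell_j.
$$
Comparison with an integral gives
$$
\Sigma_j:=\sum_{i<j}\kappa(\Lambda_i)\ell_i=(\rho/2+o(1))k_j^{1/3}.
$$

We maintain $s_j\in(0,\Lambda_j)$ and a cube $Q_j$ of volume $\theta e^{-\eta\Sigma_j}\Psi_{\Lambda_j}(s_j)$ that contains $e^{Ak_j\gamma}x(0)$. Take $s_0=\Lambda_0/2$, and choose $\theta$ so that $Q_0\supseteq\mathcal B(L)$. At step $j$, apply Lemma 7 with $\tau=\gamma\ell_j$. Send the word of a covering cube that contains $e^{Ak_{j+1}\gamma}x(0)$ in the next $\ell_j$ slots, and update the account by (13). Since $\Psi_\Lambda$ is nondecreasing in $\Lambda$, this cube can be enlarged to the required $Q_{j+1}$.

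The controller knows $Q_j$ at time $k_j\gamma$. Propagating its center during block $j$ gives an estimation error of at most
$$
e^{C\ell_j}\big(\theta De^{-\eta\Sigma_j}\big)^{1/n}.
$$
This is bounded, because $\ell_j=O(k_j^{1/6})$. The feedback used in Lemma 4 therefore keeps $x$ uniformly bounded.

Finally, (13) gives
$$
\sum_{i<j}S(\mathbf y_i)\le\Lambda_j+(1+3\eta)\Sigma_j=\Big(\frac{3\rho}2(1+\eta)+o(1)\Big)k_j^{1/3}.
$$
A word in progress adds only $O(\ell_j)$ bits. Hence $b_s(t)\le R_0t+((1+\eta)\Xi+o(1))t^{1/3}$ uniformly, and it suffices to take $\eta$ small. ∎

## VII. Conclusions

For controllable linear plants with only unstable modes, synchronized clocks and a queue with bounded service times, we found the second-order term of the optimal event-triggered rate. Timing information is carried by fluctuations in the number of transmitted bits, and the uncertainty about the state must absorb those fluctuations. With disturbances, the logarithm of the uncertainty volume has a usable range of about $n\ln K$, which produces the inverse-square correction in Theorem 2. Without disturbances, the same mechanism produces the cube-root law of Theorem 3.

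These results are asymptotic. The exact trade-off at moderate amplitudes remains open, as do the corresponding laws for nonlinear plants and for delays with a known distribution.
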